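# On error bounds, descent directions and descent paths for Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly negative lower Dini derivative in some direction at each infeasible point is a known sufficient condition for a global error bound. On every infinite-dimensional Banach space we construct a Lipschitz function which satisfies this condition everywhere and yet is constant along every continuous path on which it is monotone. Its Lipschitz constant does not depend on the space. No such function exists in finite dimensions. On a separable Banach space we also show that the condition becomes necessary for a global error bound when it is imposed on a Lipschitz minorant of the residual. This costs an arbitrarily small loss in the constant, which cannot be avoided in infinite dimensions.

**Key words.** global error bound – lower Dini derivative – descent path – Lipschitz function

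## 1. Introduction

Let $X$ be a real Banach space and $f:X\to(-\infty,+\infty]$ a proper lower semicontinuous (l.s.c.) function. We write $[f\le c]$ for $\{x:f(x)\le c\}$, $B(x,r)$ for an open ball, and $d_C$ for the distance to a set $C$, with $d_\emptyset=+\infty$. Put $S:=[f\le0]$ and $f_+:=\max\{f,0\}$. The function $f$ has a *global error bound with constant* $\mu>0$ if $d_S\le\mu f_+$ on $X$. In terms of the *lower Dini derivative*
$$f^-(x;h):=\liminf_{s\to0^+}\frac{f(x+sh)-f(x)}{s},$$
we consider the condition

$(D_\mu)$ for each $x$ with $0<f(x)<+\infty$ there is a unit vector $h_x$ with $f^-(x;h_x)\le-\mu^{-1}$.

A *descent path* of $f$ is a continuous map $\gamma$ from a compact interval into $X$ such that $f\circ\gamma$ is nonincreasing and nonconstant. Neither finite length nor a rate of decrease is required.

Ng and Zheng [10, Theorem 2.5] and Wu and Ye [13, Theorem 4] derived a global error bound from $(D_\mu)$. For convex functions on reflexive spaces, [13, Theorem 8] says more: $(D_\mu)$ is also necessary, and it yields a descent segment from each point where $0<f<+\infty$.

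Later work on nonconvex functions has largely replaced directions by the strong slope [1,4]. Descent curves are then available under compactness assumptions [5]. Without compactness, curves with almost optimal decrease are available when the slope is continuous [3]. On separable spaces containing $\ell_1$, the Lipschitz quotient maps onto trees in [8] offer a route to functions with positive slope and no descent path. That route supplies no fixed directions and does not cover Hilbert space.

We determine here how far the two additional conclusions of [13, Theorem 8] extend beyond convexity. The descent conclusion fails completely in every infinite-dimensional Banach space: a Lipschitz function may satisfy $(D_1)$ and have no descent path from any point (Theorem 1). This is an analogue for descent of Godunov's theorem [7] on the failure of Peano's existence theorem. Necessity survives in separable spaces, after passing to a minorant of $f_+$ and enlarging $\mu$ slightly (Theorem 4).

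## 2. Error bounds without descent paths

We use the following two sufficient conditions.

**Proposition 1 ([13, Theorems 3 and 4]).** *Let $f$ be proper and l.s.c. on a Banach space and let $\mu>0$. Then $S\neq\emptyset$ and $d_S\le\mu f_+$ in each of the following cases:*

(i) *whenever $0<f(x)<+\infty$, there is $x'$ with $f(x')\ge0$ and $0<\|x-x'\|\le\mu[f(x)-f(x')]$;*

(ii) *$f$ satisfies $(D_\mu)$.*

Say that $f$ has *rate* $\sigma>0$ if $d_{[f\le c]}\le(f-c)_+/\sigma$ for all $c\in\mathbb R$. Applying (i) to $f-c$ gives the known fact [1] that a proper l.s.c. function has rate $\sigma$ exactly when its *slope*
$$\limsup_{x'\to x}\frac{f(x)-f(x')}{\|x-x'\|}$$
is at least $\sigma$ at every point of its domain.

A slope bound provides descent at each scale, but the direction may vary with the scale. To fix a direction we use local dependence on finitely many coordinates, an idea from renorming theory [12]. For a subspace $Z$, a function is *$Z$-invariant* on a set if it takes equal values at any two points of the set whose difference lies in $Z$.

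**Lemma 1.** *Let $f$ be Lipschitz on a normed space, $Z$ a closed subspace of finite codimension, $s_k\to0^+$ and $\|v_k\|\le1$. Suppose that*
$$f(x+s_kv)\le f(x)-s_k/2\quad\text{for all }k\text{ and all }v\in v_k+Z\text{ with }\|v\|<3.$$
*Then $f^-(x;h)\le-1/4$ for some unit vector $h$.*

*Proof.* Along a subsequence, the classes $v_k+Z$ converge in the quotient to a class containing a vector $v$ with $\|v\|\le2$. Choose $v_k'\in v_k+Z$ with $v_k'\to v$. Since $f$ is Lipschitz, $f^-(x;v)\le-1/2$. Take $h=v/\|v\|$. □

Our coordinates come from the Josefson–Nissenzweig theorem [9,11]: the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. We need a standard biorthogonal version.

**Lemma 2.** *If $X$ is an infinite-dimensional Banach space, there are $e_n\in X$ and $e_n^*\in X^*$ with $\|e_n\|\le6$, $\|e_n^*\|=1$, $e_m^*(e_n)=\delta_{mn}$ and $e_n^*(x)\to0$ for every $x\in X$.*

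*Proof.* Let $(\xi_j)$ be a weak\* null sequence of unit vectors. For a finite-dimensional subspace $F\subset X^*$ we have $\liminf d_F(\xi_j)\ge1/2$. Indeed, if $\eta_j\in F$ and $\|\xi_j-\eta_j\|\le\alpha$ along a subsequence, then a cluster point $\eta$ of these $\eta_j$ satisfies $1-\alpha\le\|\eta\|\le\alpha$.

We can therefore choose inductively a subsequence $(e_k^*)$ and vectors $z_k$ such that $\|z_k\|\le3$, $e_k^*(z_k)=1$, and
$$e_i^*(z_k)=0,\qquad |e_k^*(z_i)|\le2^{-k}\qquad(i<k).$$
The matrix $T=(e_m^*(z_k))_{m,k}$ satisfies $\|T-I\|\le1/2$ on $\ell_1$. Put $e_n=\sum_k(T^{-1})_{kn}z_k$. □

Until the end of the proof of Theorem 1, $X$ is infinite-dimensional. Denote one pair from Lemma 2 by $(e,u)$, and divide the other pairs into infinitely many infinite *blocks*. Replace the norm by $|u(x)|+\|x-u(x)e\|$, which lies between $1/6$ and $8$ times the original norm. The functionals still have norm at most $1$, the vectors have norm at most $6$, and
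$$\|z+se\|=\|z\|+|s|\qquad(z\in\ker u,\ s\in\mathbb R).\tag{1}$$
Let $\mathcal Z$ be the family of closed finite-codimensional subspaces of $X$ contained in $\ker u$. Put $L_0=10^{10}$ and $\kappa=1/(40L_0^2)$.

The next lemma makes one level impassable. Behind a surface on which the new function vanishes, we create separate channels of descent. Together they come arbitrarily close to the surface, but none of them reaches it. Separating the channels takes new coordinates. Part (iii) ensures that wherever these coordinates matter, there is descent along the fixed line $\mathbb Re$.

**Lemma 3.** *Given $L_0\le L<L'\le2L_0$ and $1<\sigma'<\sigma\le2$, there is $R\ge1$ with the following property. Fix a block. Let $f:X\to\mathbb R$ be an $L$-Lipschitz surjection with rate $\sigma$ which is invariant along the span of the vectors of the block. Then there is an $L'$-Lipschitz function $g$ with rate $\sigma'$ such that:*

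(i) *$f-R\le g\le f$, and $g=f$ on $[|f|\ge R]$. Every translation preserving $f$, $u$ and the functionals of the block preserves $g$.*

(ii) *If $\gamma:[0,1]\to X$ is continuous, $g(\gamma(0))>R$ and $g(\gamma(1))<-2R$, then $g(\gamma(s))=0<g(\gamma(s'))$ for some $s<s'$.*

(iii) *Suppose that $f$ is $Z$-invariant on $B(x,R)$, where $Z\in\mathcal Z$, and put $\rho=\kappa\min\{1,|g(x)|\}$. Then $g^-(x;h)\le-1/4$ for some unit vector $h$. Moreover, $g$ is $Z'$-invariant on $B(x,\rho)$ for some $Z'\in\mathcal Z$, where either $Z'=Z$ or*
$$g(x+se)\le g(x)-|s|-\rho\quad\text{for some }|s|\le R.$$

*Proof.* Denote the functionals of the block by $w,y_1,y_2,\dots$. Put $\theta=1/100$, $K=10^5$ and $\lambda=\sigma'/\sigma$.

*Step 1. A depth function.* Let $A=[f\le0]$ and $H_j=[u=12j]$ for $j\in\mathbb Z$. Define $a(x)\in[-6,6)$ by $u(x)-a(x)\in12\mathbb Z$, and set
$$\hat A=\{b-a(b)e:b\in A\},\qquad \hat A_j=\hat A\cap H_j,\qquad t=10-d_{\hat A},\qquad\Sigma=[t=0].$$
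The functions $t$ and $|a|$ are $1$-Lipschitz, $t\ge4$ on $A$, and $d_A\le16-t$.

Let $x^j$ be the point where $x+\mathbb Re$ meets $H_j$. By (1),
$$d_{\hat A_j}(x)=|u(x)-12j|+d_{\hat A_j}(x^j).$$
If $|u(x)-12j|<2$, the other hyperplanes are more than $10$ away from $x$. In that case
$$t(x)=10-d_{\hat A_j}(x^j)-|a(x)|\quad\text{whenever either side is nonnegative.}\tag{2}$$

By moving towards an almost nearest point, we can lower a distance function by any amount $s$ smaller than its value with a move of length at most $4s/3$. Hence the following moves are available from $x$, for $s,\alpha\ge0$.

- **(M1)** If $t(x)+s<10$, we can raise $t$ by $s$ with a move of length at most $2s$.
- **(M2)** If $0\le t(x)\le2-s$ and $|a(x)|+\alpha<2$, we can raise $t$ by $s$ and $|a|$ by $\alpha$, without reversing the sign of $a$, with a move of length at most $2s+3\alpha$. For this, move parallel to $H_j$, then along $e$, and use (2).
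- **(M3)** We can change any one of $w,y_1,y_2,\dots$ by $\pm s$ with a move of length at most $6s$, keeping the others and $t,u$ fixed. This uses the invariance of $f$.

*Step 2. The channels.* Let $\pi_i=(1+\theta)^{-i}$ for $i\ge0$ and $\tau_i=4^{-i}$ for $i\ge1$. Define the following closed subsets of $[t\le1]$:
$$\begin{aligned}
P_i&=[\,t=\pi_i,\ |a|\ge3\theta t,\ \operatorname{dist}(w,\theta\pi_i\mathbb Z)\ge\theta\pi_i/4\,],\\
P_i^+&=[\,\pi_i\le t\le1,\ |a|\ge3\theta t,\ \operatorname{dist}(w,\theta\pi_j\mathbb Z)\le2|t-\pi_j|\ \text{ for }0\le j<i\,],\\
D_i&=[\,\tau_i\le t\le\min\{8\tau_i,1\},\ (-1)^ia=\theta t\,],\\
D_i^+&=[\,8\tau_i\le t\le1,\ (-1)^ia=\theta\min\{2t,\,4t-24\tau_i\}\,].
\end{aligned}$$
Call each set $Q=P_i$ or $Q=D_i$ a *source*, and $Q^+$ its *track*. The $j$th condition on $w$ in $P_i^+$ holds automatically outside the interval $|t-\pi_j|\le\theta\pi_j/4$. These intervals are pairwise disjoint, so $P_i\subset P_i^+$.

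For distinct sources $Q,Q'$ we have
$$\|b-b'\|\ge t(b)/1200\qquad(b\in Q,\ b'\in Q'\cup Q'^+).\tag{3}$$
There are three cases to check.

- If $Q=P_j$ and $Q'=P_i$, compare the values of $t$ when $i<j$. When $i>j$, compare those of the $3$-Lipschitz function $\operatorname{dist}(w,\theta\pi_j\mathbb Z)-2|t-\pi_j|$.
- If the sources are of different kinds, compare the values of the $2$-Lipschitz function $|a|-2\theta t$.
- Let $Q=D_j$ and $Q'=D_i$. If $i-j$ is odd, then $a(b)$ and $a(b')$ have opposite signs. If $i\le j-2$, then $t(b')\ge2t(b)$. If $i\ge j+2$, then either $t(b')\le12\tau_i\le3t(b)/4$, or $|a|-2\theta t$ vanishes at $b'$.

Partition the positive integers into infinite sets $N_Q$, one for each source. For $n\in N_Q$, let $C_n$ be the closed set of points of $Q^+$ satisfying:

- **(C1)** $|y_m|\le3t$ for all $m>n$;
- **(C2)** the point lies in $Q$, or $|y_n|\ge6t$;
- **(C3)** if $n$ has an immediate predecessor $n^-$ in $N_Q$, then $|y_m|\ge3t$ for some $m\in(n^-,n]$.

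Every point of $Q\cap Q^+$ lies in some $C_n$ with $n\in N_Q$: take the least $n\in N_Q$ for which (C1) holds.

Put $W_Q=Q\cup\bigcup_{n\in N_Q}C_n$. For $Q\ne Q'$,
$$\|b-b'\|\ge\min\{t(b),t(b')\}/1200\qquad(b\in W_Q,\ b'\in W_{Q'}).\tag{4}$$
This follows from (3) if $b\in Q$ or $b'\in Q'$. Otherwise we may assume $b\in C_n$, $b'\in C_{n'}$ and $n<n'$. The $4$-Lipschitz function $|y_{n'}|-3t$ is then at most $0$ at $b$ and at least $3t(b')$ at $b'$.

Suppose $t(x)>0$. Only finitely many sources meet $B(x,t(x)/2)$, and $|y_m|<3t$ throughout this ball for all large $m$. By (C2) and (C3), only finitely many $C_n$ meet the ball.

*Step 3. The function $g$ and property (i).* Put $\beta_{P_i}=0$ and $\beta_{D_i}=K\tau_i$. Let $\varphi_1$ be the infimum of the functions
$$-\beta_Q-200t-12\min\{|y_n|,6t\}\quad\text{on }C_n\qquad(n\in N_Q),$$
each extended by $+\infty$. With $\psi(v)=\min\{v,\lambda v-11K\}$, let $\varphi_0$ be the infimum of the following functions, extended in the same way:
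$$\begin{array}{ll}
0&\text{on }\Sigma,\\
-K\tau_i-200t&\text{on }D_i\quad(i\ge1),\\
-Kt&\text{on }[t\ge1],\\
\psi(\min\{f,0\})+3d_A&\text{on }A^+:=[3t-4d_A\ge6].
\end{array}$$
Note that $A\cup[t=10]\subset A^+\subset[t\ge2]$.

Set $\varphi=\min\{\varphi_0,\varphi_1\}$. Its domain lies in $[t\ge0]$, it is nonpositive there, and $\varphi=\psi\circ f$ on $A$. With $M=16L+11K$,
$$\varphi_1\ge-Kt/7,\qquad\varphi\ge-6Kt\ \text{ on }[f\ge0],\qquad\varphi\ge f-M.\tag{5}$$
The first inequality uses $t\ge8\tau_i$ on $D_i^+$. By (5) and the last paragraph of Step 2, $\varphi$ is l.s.c. That paragraph also gives the following fact.

**(F)** If $t(x)>0$, then on $B(x,t(x)/2)$ the value of $\varphi_1$ is determined by $t,u,w$ and finitely many $y_m$.

For $i=0,1$ define
$$G_i(x)=\inf_b\{\varphi_i(b)+L'\|x-b\|\},$$
and put
$$G=\min\{G_0,G_1\},\qquad g_0=\min\{f,G_0\},\qquad g=\min\{f,G\}.$$
These functions are $L'$-Lipschitz, and $f-M\le g\le f$.

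Let $R_1=M/(L'-L)$. If $\varphi(b)+L'\|x-b\|<f(x)$, then $\|x-b\|<R_1$ and $\varphi(b)<f(b)$. The latter forces $-11K/(1-\lambda)<f(b)\le16L$. Thus (i) holds with
$$R=L(R_1+30)+11K/(1-\lambda),$$
the assertion about translations being clear from the construction.

We record some estimates. Let $x\notin A$. In $G(x)=\inf_b\{\varphi(b)+L'\|x-b\|\}$ we may restrict to $f(b)\ge0$. Indeed, $\varphi$ is $L$-Lipschitz on $A$, so any other $b$ can be replaced by a zero of $f$ on the segment $[x,b]$. By (5), $G(x)\ge-6Kt(x)$. In particular, $g=0$ on $\Sigma$.

Let $0<t(x)<1$, and let $\pi_i$ be the least of the numbers $\pi_j\ge t(x)$. Use (M2) if $|a(x)|<2$ and (M1) otherwise, and then adjust $w$ by (M3). This reaches $P_i$ within distance $13\theta\pi_i<t(x)/4$. Since $\varphi\le0$ on $P_i$ and on $[t\ge1]$,
$$g\le L't/4\quad\text{on }[t>0].\tag{6}$$

If $t(x)\le0$, every segment from $x$ to the domain of $\varphi_1$ meets $\Sigma$. So (5) gives $G_1(x)\ge L'd_\Sigma(x)\ge G_0(x)$, where $d_\Sigma(x)=|t(x)|$. Combining these estimates,
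$$g=g_0\ \text{ on }[t\le0],\qquad\min\{1,|g|\}\le L'|t|\ \text{ on }X.\tag{7}$$

*Step 4. The rate of $g$.* We first show that if $t(x)>0$, there are $\tau>0$ and $s\in\mathbb R$ with
$$t(x)\le5\tau,\qquad|s|\le\min\{5\tau,10\},\qquad\varphi(x+se)\le-K\tau,\tag{8}$$
and with $\tau\le t(x)$ if $a(x)=0$.

Choose $j$ with $d_{\hat A}(x)=d_{\hat A_j}(x)$, and put $p=t(x^j)=t(x)+|u(x)-12j|$. If $p\ge1$, take $\tau=p$ and $x+se=x^j$. If $p<1$, put $q=p/(1+\theta)$ and choose $i$ with $\tau_i\le q<4\tau_i$. By (2), the point $x+se=x^j+(-1)^i\theta qe$ lies in $D_i$, and $\tau=\tau_i$ satisfies (8).

Next we check that $\varphi$ has slope at least $\sigma'$ at each point $x$ of its domain. On $\Sigma$ there are two cases.

(a) Suppose $a(x)\ne0$, and choose $j$ as above. For large $i$, move along $e$ towards $H_j$ by $\pi_i$ and then adjust $w$. This reaches a point of $P_i$ within distance $2\pi_i$, at which $\varphi\le-200\pi_i$. All these points lie in one plane through $x$.

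(b) Suppose $a(x)=0$. By (M2) there are arbitrarily small $z\in\ker u$ with $t(x+z)\ge\|z\|/5>0$. For any such $z$, (8) gives $x'\in x+z+\mathbb Re$ with $\|x'-x\|\le\min\{30\tau,6\|z\|\}$ and $\varphi(x')\le-K\tau$.

Off $\Sigma$, the infimum defining $\varphi(x)$ is attained. It suffices to lower a function that attains it, within the set on which that function is finite. In what follows $s>0$ is small.

- On $D_i$ with $t<\min\{8\tau_i,1\}$, (M2) lowers the value by $200s$ within distance $3s$. At $t=8\tau_i$ the point lies in some $C_n$ whose function is no larger.
- On $C_n$ with $t<1$ and $|y_n|<6t$, increasing $|y_n|$ by $s$ lowers the value by $12s$ within distance $6s$.
- On $C_n$ with $t<1$ and $|y_n|\ge6t$, raise $t$ by $s$ while keeping the condition on $a$ in the track. Use (M2) with $\alpha\le4\theta s$, or (M1) if $|a|\ge2$. This move has length at most $3s$, so it preserves (C1). A change of at most $5s$ in $w$ restores the condition on $w$, if there is one. A change of at most $9s$ in $y_n$ restores $|y_n|\ge6t$, and with it (C2) and (C3). The total length is at most $87s$, and the value drops by at least $200s$.
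- At $t=1$, the function $-Kt$ lies below all those just considered. For $1\le t<10$ it is lowered by (M1). At $t=10$ the function on $A^+$ is smaller.
- On $A^+\setminus A$, lower $d_A$ by $s$ with a move of length at most $4s/3$. This stays in $A^+$ and lowers the value by $3s$.
- On $A$, the slope of $\psi\circ f$ is at least $\lambda\sigma=\sigma'$.

Hence $\varphi$ has rate $\sigma'$. Now let $c<G(x)$ and $\varphi(b)<+\infty$. Move from $x$ towards $b$, and use the rate of $\varphi$ at $b$ if $\varphi(b)>c$. This gives
$$d_{[G\le c]}(x)\le(\varphi(b)+L'\|x-b\|-c)/\sigma'.$$
So $G$, and therefore $g$, has rate $\sigma'$.

*Step 5. Property (ii).* By (4), the open sets $O_Q=[d_{W_Q}<t/4000]$ are pairwise disjoint. On each of them $t$ has a positive lower bound.

Suppose $0<t(x)<1/2$ and $g(x)\le0$. Then $f(x)>0$, so $G(x)\le0$. Choose $b$ with $f(b)\ge0$ and $\varphi(b)+L'\|x-b\|<6Kt(x)$. By (5),
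$$\|x-b\|<\frac{12K}{L'-6K}\,t(x)<\frac{t(x)}{4000}.$$
Thus $0<t(b)<1$, so $b$ lies in some $W_Q$, and $x\in O_Q$.

A path as in (ii) starts in $[t<0]$ and ends in $A$. Let $s$ be its last time in $\Sigma$, so that $g(\gamma(s))=0$. If $g\circ\gamma\le0$ after $s$, then for small $\epsilon$ the connected set $\gamma((s,s+\epsilon))$ lies in a single $O_Q$. This contradicts $t(\gamma(s))=0$.

*Step 6. Property (iii).* The numbers $t(b)_+$ and $\varphi_0(b)$ are determined by $u(b)$ and the function $v\mapsto f(b+v)$ on $B(0,17)$. Only points $b$ within $R_1$ of $x'$ affect $g_0(x')$. Hence $t_+$ and $g_0$ are $Z$-invariant on $B(x,10)$. By (7), $\rho\le|t(x)|/(10L')$.

If $t(x)<0$, then $g=g_0$ on $B(x,|t(x)|)$, and we take $Z'=Z$.

Let $t(x)>0$ and $x'\in B(x,t(x)/8)$. If $\|b-x'\|\ge t(x)/3$, then (5) and (6) give
$$\varphi_1(b)+L'\|b-x'\|\ge(L'/3-2K)\,t(x)>\tfrac9{32}L't(x)\ge g(x').$$
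Therefore
$$g(x')=\min\Big\{g_0(x'),\ \inf_{\|v\|<t(x)/3}\big[\varphi_1(x'+v)+L'\|v\|\big]\Big\}.$$
By (F), $g$ is $Z'$-invariant on $B(x,t(x)/8)$ for some $Z'\in\mathcal Z$.

Take $\tau,s$ from (8). If $G_1(x)>g(x)+\tau$, then $g=g_0$ on $B(x,\tau/(2L'))\supset B(x,\rho)$, so we may take $Z'=Z$. Otherwise (5) gives $g(x)\ge-5K\tau/7-\tau$, and hence
$$g(x+se)\le-K\tau\le g(x)-6\tau\le g(x)-|s|-\rho.$$

It remains to find $h$. If $t(x)\ne0$, we have shown that $g$ is invariant near $x$ along a member of $\mathcal Z$. Since $g$ has rate $\sigma'>1$, Lemma 1 applies.

Let $x\in\Sigma$. Then $\rho=0$, and the invariance assertion is vacuous with $Z'=Z$. If $a(x)\ne0$, apply Lemma 1, with the zero subspace, in the plane found in (a). If $a(x)=0$, first apply Lemma 1 to $-t_+$ on $x+\ker u$, using (M2) and the $Z$-invariance of $t_+$. This yields a unit vector $h'\in\ker u$ with $t(x+sh')\ge s/5$ for arbitrarily small $s>0$. Now (b) allows us to apply Lemma 1 to $g$ in the plane $x+\operatorname{span}\{h',e\}$. □

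We now make a dense set of levels impassable.

**Theorem 1.** *There is an absolute constant $L_*$ with the following property. For every infinite-dimensional Banach space $X$ and every $\epsilon>0$, there are an $L_*$-Lipschitz function $f:X\to\mathbb R$ and a nonzero $\xi\in X^*$ such that:*

(i) *for every $x\in X$ there is a unit vector $h_x$ with $f^-(x;h_x)\le-1$;*

(ii) *$|f-\xi|\le\epsilon$ on $X$, and $S$ is the half-space $[\xi\le0]$;*

(iii) *$f$ is constant along every continuous path on which it is monotone.*

*Proof.* We keep the norm introduced before Lemma 3. Let $c_0=0,c_1,c_2,\dots$ be distinct and dense in $\mathbb R$. Put
$$L_k=(2-2^{-k})L_0,\qquad\sigma_k=1+2^{-k},\qquad f_0=2u,\qquad r_0=1.$$
For $k\ge1$, let $R_k$ be the constant of Lemma 3 for $L_{k-1}<L_k$ and $\sigma_k<\sigma_{k-1}$. Define
$$\eta_k=\min_{j<k}|c_k-c_j|,\quad m_k=\kappa\min\{\eta_k/2,r_0,\dots,r_{k-1}\},\quad\delta_k=2^{-k-2}m_k,\quad r_k=\delta_k/R_k.$$
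Apply Lemma 3, with the $k$th block, to $x\mapsto(f_{k-1}(r_kx)-c_k)/r_k$. If $g$ is the result, put $f_k(x)=c_k+r_kg(x/r_k)$. By Lemma 3(i), $f_k$ is surjective and invariant along all later blocks, so the induction continues.

We have $f_{k-1}-\delta_k\le f_k\le f_{k-1}$, with $f_k=f_{k-1}$ on $[|f_{k-1}-c_k|\ge\delta_k]$. Since $\delta_{k+1}\le\delta_k/2$, the functions $f_k$ decrease to a $2L_0$-Lipschitz function $f$, and
$$0\le f_{k-1}-f\le2\delta_k.\tag{9}$$
For $j<k$, our choices give $|f_k-f_{k-1}|\le2^{-k-2}|f_{k-1}-c_j|$. As $\prod_k(1-2^{-k-2})>0$,
$$\operatorname{sign}(f-c_j)=\operatorname{sign}(f_j-c_j)\qquad(j\ge0).\tag{10}$$
In particular, $[f\le0]=[u\le0]$.

Let $\gamma:[0,1]\to X$ be continuous with $f(\gamma(0))>f(\gamma(1))$. Choose a large $k$ with $c_k$ in the middle third of the interval between these values. By (9), Lemma 3(ii) applies at stage $k$. By (10), it yields $s<s'$ with $f(\gamma(s))=c_k<f(\gamma(s'))$. So $f\circ\gamma$ is not monotone. Since paths can be reversed, (iii) follows.

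To find descent directions, fix $x$ and let
$$J=\{k\ge1:|f_{k-1}(x)-c_k|<2\delta_k\}.$$
If $i\notin J$, then $f_i=f_{i-1}$ on $B(x,\delta_i/(2L_0))$, which contains $B(x,m_k)$ for all $k>i$.

For $k\in J$ we choose $Z_k\in\mathcal Z$ such that $f_{k-1}$ is $Z_k$-invariant on $B(x,m_k)$. For the first element of $J$, take $\ker u$. If $j<k$ are consecutive elements of $J$, then $f_{k-1}=f_j$ on $B(x,m_k)$ and $|f_j(x)-c_j|\ge\eta_k/2$. Hence
$$\kappa\min\{r_j,|f_j(x)-c_j|\}\ge m_k.$$
Lemma 3(iii) at stage $j$ therefore provides $Z_k$. By that lemma and (9), either $Z_k=Z_j$, or there is $s$ with $0<|s|\le\delta_j$ and
$$f(x+se)\le f_j(x)-|s|-m_k\le f(x)-|s|.\tag{11}$$

There are three cases.

1. *$J$ is finite.* Let $k$ be its last element, or $0$ if $J=\emptyset$. Then $f\le f_k$ with equality at $x$. A direction for $f_k$ is given by Lemma 3(iii), or by $-e$ if $k=0$, and it works for $f$.
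2. *The subspace $Z_k$ changes infinitely often.* By (11), $f^-(x;e)\le-1$ or $f^-(x;-e)\le-1$.
3. *$J$ is infinite and $Z_k=Z$ for all large $k\in J$.* Put $s_k=m_k/3$. Since $f_{k-1}$ has rate greater than $1$, there is $v_k$ with $\|v_k\|\le1$ and $f_{k-1}(x+s_kv_k)\le f_{k-1}(x)-s_k$. For large $k\in J$ and $v\in v_k+Z$ with $\|v\|<3$, invariance and (9) give
$$f(x+s_kv)\le f(x)+2\delta_k-s_k\le f(x)-s_k/2.$$
So Lemma 1 applies.

In each case $f^-(x;h)\le-1/4$ for a unit vector $h$. In the original norm, $f$ is $16L_0$-Lipschitz and the bound becomes $-1/24$. For small $r>0$, the function $x\mapsto24rf(x/r)$ has all the required properties, with $\xi=48u$ and $L_*=384L_0$. □

*Remark 1.* By Proposition 1, this function has an error bound with constant $1$ at every level. For $\beta>0$, the chain rule [13, Lemma 2] shows that $F=(f_+)^{1/\beta}$ satisfies $F^-(x;h_x)\le-\beta^{-1}F(x)^{1-\beta}$ on $[F>0]$. Since $F$ has no descent path, the Banach space criterion for error bounds with exponents in [13, Theorem 6] has the same limitation. We have not tried to optimize $L_*$.

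## 3. Error bounds with descent paths

Two natural strengthenings of $(D_\mu)$ rule out the example. The first is compactness of the set of directions. Its proof adapts the discretization of levels used in [5].

**Proposition 2.** *Let $f$ be a continuous real function on a Banach space. Suppose that $(D_\mu)$ holds with all $h_x$ in a compact subset $V$ of the unit sphere. If $f(x)>0$, there is a $\mu$-Lipschitz path $\gamma:[0,f(x)]\to X$ with $\gamma(0)=x$ and $f(\gamma(s))=f(x)-s$.*

*Proof.* The closed convex hull $C$ of $V\cup\{0\}$ is compact. Fix $0<r\le f(x)$ and $\lambda>1$. The pairs $(x',s)$ with
$$0\le s\le r,\qquad x'\in x+\lambda\mu sC,\qquad f(x')=f(x)-s$$
form a nonempty compact set. Take a pair with $s$ maximal. If $s<r$, there is a small $s'>0$ such that $\delta=f(x')-f(x'+s'h_{x'})$ lies in $[s'/(\lambda\mu),r-s]$. Then $(x'+s'h_{x'},s+\delta)$ contradicts maximality. So $s=r$. Letting $\lambda\to1$, we obtain $x'\in x+\mu rC$ with $f(x')=f(x)-r$.

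Take $n$ successive steps of this kind with $r=f(x)/n$, and interpolate linearly. The resulting paths are $\mu$-Lipschitz and lie in the compact set $x+\mu f(x)C$. By the Arzelà–Ascoli theorem a subsequence converges uniformly, and its limit is the required path. □

In a separable space, the directions in Theorem 1 can be taken from a countable set if $-1$ is relaxed to $-1/2$. Thus countability cannot replace compactness in Proposition 2. In such spaces, the lower limit in Theorem 1 cannot be replaced by an upper limit either.

**Proposition 3.** *Let $f$ be Lipschitz on a separable Banach space, and suppose that $(D_\mu)$ holds with $\limsup$ in place of $\liminf$. Then every nonempty open subset of $[f>0]$ contains a nondegenerate segment along which $f$ strictly decreases.*

*Proof.* Let $(h_n)$ be dense in the unit sphere. The closed sets
$$\{x:f(x+sh_n)\le f(x)-s/(2\mu)\ \text{ for }0\le s\le1/m\}\qquad(m,n\ge1)$$
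cover $[f>0]$. By Baire's theorem, one of them contains a ball inside the given open set. On that ball $f$ strictly decreases in the direction $h_n$. □

Theorem 1 and Proposition 2 together give the following characterization.

**Theorem 2.** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is finite-dimensional.*

(ii) *For every continuous $f:X\to\mathbb R$ satisfying $(D_1)$, each $x\in[f>0]$ is joined to $S$ by a descent path of length at most $f(x)$.*

(iii) *Every Lipschitz $f:X\to\mathbb R$ satisfying $(D_1)$ with $[f>0]\ne\emptyset$ has at least one descent path.*

## 4. Error bounds for Lipschitz minorants

We turn to necessity. For the slope, an error bound always has the witness $d_S/\mu$. This function lies below $f_+$ and has slope $1/\mu$ outside $S$. It need not satisfy $(D_\mu)$, since descent directions for distance functions are tied to the existence of nearest points (see Fitzpatrick [6] and Example 1 below). A small perturbation overcomes this in separable spaces.

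**Theorem 3.** *Let $S$ be a nonempty closed subset of a separable Banach space $X$, and let $0<\sigma<1$. There is a $4$-Lipschitz function $g$ with $\sigma d_S\le g\le d_S$ such that each $x\notin S$ has a unit vector $h$ with*
$$g(x+sh)\le g(x)-\sigma s\quad\text{for all small }s>0.$$

*Proof.* Write $d=d_S$ and fix a dense sequence $(z_n)$ in $X$. Starting from $E_0=\{0\}$, define finite-dimensional subspaces $E_n$ as follows. Choose a finite $2^{-n}$-net $T_n$ in $\{b\in E_{n-1}\setminus S:\|b\|\le n\}$. For each $b\in T_n$, choose a unit vector $h_{n,b}$ pointing to an almost nearest point of $S$, so that
$$d(b+rh_{n,b})\le d(b)-r+2^{-n}\qquad(0\le r\le d(b)).$$
Let $E_n$ be spanned by $E_{n-1}$, $z_n$ and these vectors.

For $b\in T_n$ put
$$\begin{aligned}
p_{n,b}(x)&=\min_{0\le r\le d(b)/2}\big\{d(b)+2^{-n}-\sigma r+\|x-b-rh_{n,b}\|\big\},\\
q_{n,b}(x)&=p_{n,b}(x)-\min\big\{(1-\sigma)d(b)/2,\ 3d_{E_n}(x)+1/n\big\}.
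\end{aligned}$$
The expression minimized in $p_{n,b}(x)$ is at least
$$\max\{d(b)/2,\ d(x)+(1-\sigma)r\}.\tag{12}$$
Hence $q_{n,b}\ge\sigma p_{n,b}\ge\sigma d$. The function $g=\min\{d,\inf_{n,b}q_{n,b}\}$ is therefore $4$-Lipschitz and lies between $\sigma d$ and $d$.

Fix $x\notin S$ and put $\alpha_n=d_{E_n}(x)$, so that $\alpha_n\to0$. For large $n$ there is $b\in T_n$ with $\|x-b\|\le\alpha_{n-1}+2^{-n}$. Taking $r=0$ and using $d(b)\to d(x)>0$, we obtain for large $n$
$$q_{n,b}(x)\le d(x)+2\alpha_{n-1}+3\cdot2^{-n}-3\alpha_n-1/n.$$
If $g(x)=d(x)$, it follows that
$$3\alpha_n+1/n\le2\alpha_{n-1}+3\cdot2^{-n}\quad\text{for all large }n.$$
Then $3\alpha_n\le2\alpha_{n-1}$ eventually. The right side thus decays geometrically and cannot dominate $1/n$. This contradiction proves $g(x)<d(x)$.

Each $T_n$ is finite, and $q_{n,b}(x)\ge d(x)-3\alpha_n-1/n$ for all $b\in T_n$. Consequently $g(x)=q_{n,b}(x)$ for some $n$ and $b$. By (12) and $g(x)<d(x)$, the minimum in $p_{n,b}(x)$ is attained at some $r<d(b)/2$. Since $d_{E_n}$ is invariant along $h_{n,b}$, for $0\le s\le d(b)/2-r$ we have
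$$g(x+sh_{n,b})\le q_{n,b}(x+sh_{n,b})\le g(x)-\sigma s.\qquad\square$$

**Theorem 4.** *Let $f$ be proper and l.s.c. on a separable Banach space, and let $\mu>0$. The following are equivalent:*

(i) *$d_S\le\mu f_+$ on $X$.*

(ii) *For every $\lambda>1$ there is a Lipschitz function $g\le f_+$ with $[g\le0]=S$ which satisfies $(D_{\lambda\mu})$.*

*Proof.* Under (i), $S$ is nonempty and closed. Apply Theorem 3 with $\sigma=1/\lambda$ and divide the resulting function by $\mu$. Under (ii), Proposition 1 gives $d_S\le\lambda\mu g_+\le\lambda\mu f_+$ for every $\lambda>1$. □

We do not know whether separability is needed in Theorem 4. The minorant and the factor $\lambda$ are both needed in every infinite-dimensional space, as the last example shows. It adapts the construction of Borwein and Fabian [2] of a convex function that is Gâteaux but not Fréchet differentiable at a point.

*Example 1.* Let $X$ be an infinite-dimensional Banach space with its given norm, and take $(e_n^*)$ from Lemma 2. The set $S=\bigcup_n[e_n^*\ge1+1/n]$ is closed, because the union is locally finite. The function
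$$f(x)=d_S(x)=\inf_n\,(1+1/n-e_n^*(x))_+$$
has a global error bound with constant $1$, and $f(0)=1$. For a unit vector $h$ and $0<s<1$,
$$\frac{f(0)-f(sh)}{s}=\sup_n\Big(e_n^*(h)-\frac1{ns}\Big),$$
which tends to $0$ as $s\to0^+$. So $f$ fails $(D_\mu)$ for every $\mu$. An l.s.c. function $g\le f$ with $[g\le0]=S$ that satisfied $(D_1)$ would equal $f$ outside $S$, by Proposition 1. Hence no such $g$ exists, and $\lambda=1$ cannot be allowed in Theorem 4.
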